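# The Order of Guaranteed Cost Dynamic Coherent Controllers with Full Hamiltonian Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many modes a directly coupled coherent controller needs. The plant is a linear quantum system with a norm bounded quadratic perturbation of its Hamiltonian. We assume that the couplings to the fields are prescribed, that the controller may apply any quadratic Hamiltonian, and that the control weight in the cost tends to zero. Let $n$ count the plant modes and any field-coupled controller modes. We show that $2n(n-1)$ lossless controller modes give the same infimal cost as any larger number. For every $n\ge5$, some $n$-mode plants need $\lfloor (n-2)^2/8\rfloor$ lossless modes. Both statements hold for the small gain cost bound and for the true worst-case cost under constant perturbations. The infimal costs are limits of semidefinite programs, and exponentially stabilizing time-varying Hamiltonians cannot lower the true one. An example shows that one lossless mode can improve on every static controller by an arbitrarily large factor.

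## I. Introduction

In classical LQG and $H^\infty$ control, a controller never needs more states than the plant [1]. In coherent control, the controller is itself a quantum system, and its order is usually fixed before the design begins, often at the plant order; e.g., see [2]–[5].

Xiang, Petersen and Dong [6] gave two guaranteed cost designs for uncertain linear quantum systems. The static design, developed further in [7], adds a Hamiltonian to the plant. The dynamic design couples the plant directly to additional oscillators whose field couplings are given in advance. Both lead to rank constrained LMIs, and one additional oscillator gave a better numerical result in their example. This suggests a question: how many oscillators can be added before the improvement stops?

We answer it when the controller has full Hamiltonian access and the control weight tends to zero. The improvement from lossless oscillators always stops. However, in the worst case the number needed is quadratic in the size of the plant, so the classical rule fails. Even the feasibility of the inequality in [6] can require quadratic order.

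The closest earlier results concern stabilizable states [8]–[10]. They describe which states some Hamiltonian can make stationary for a given dissipator on a fixed system. The block cancellation in Lemma 1 adapts their construction to a Riccati inequality. We also use a symplectic version of Naimark dilation, fast rotations as in [11], and the Carathéodory argument by which Davies [12] bounded the number of outcomes of an optimal measurement. To our knowledge, neither bound on the controller order was known. The main new step is the construction for the lower bound.

Sections II and III introduce the system and two performance measures. Section IV eliminates the controller Hamiltonian from both. Section V gives the upper bound, a convex design procedure and the comparison with time-varying controllers. Section VI proves the lower bound. Section VII compares static and dynamic controllers in an example, and Section VIII concludes.

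## II. System Description

We use the $(S,L,H)$ model of [6] with $S=I$. Let $x=(q_1,p_1,\dots,q_n,p_n)^T$ contain the plant modes and any controller modes that are coupled to fields. Then

$$[x,x^T]=2i\theta_n,\qquad \theta_n=I_n\otimes\theta_1,\qquad \theta_1=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$

The nominal Hamiltonian is $\frac12x^TM_Px$, and the coupling operator $L=Nx$ is prescribed. Define

$$\Omega=4\,\mathrm{Re}\,N^\dagger N,\qquad \Gamma=\mathrm{Im}\,N^\dagger N,\qquad D=2i\Gamma .$$

A real symmetric $\Omega$ and an imaginary Hermitian $D$ arise from some $N$ exactly when $\Omega+2D\ge0$. By conjugation, this is equivalent to $\Omega-2D\geq0$.

The controller has $k$ further modes which are *lossless*, meaning that they do not appear in $L$. Put $\Theta=\theta_{n+k}$. An overline denotes padding with zeros for these modes, and $^\#$ denotes complex conjugation. For a Hermitian matrix $Y$, we write $Y[u]=u^\dagger Yu$.

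In [6], the controller acts on the plant through a square matrix $F$. Throughout, we assume that $F$ is invertible; it is the identity in the example of [6]. The matrix $M$ of the total nominal Hamiltonian is then an arbitrary real symmetric matrix, and we take it as the design variable. The symmetrized second moments satisfy

$$\dot P=AP+PA^T+\Theta\overline\Omega\Theta^T,\qquad A=2\Theta(M+\overline\Gamma).\tag{1}$$

A static controller is the case in which $k=0$ and $x$ contains only plant modes.

## III. Perturbation of the Hamiltonian

The perturbation Hamiltonian is $\frac12x^TE^T\Delta Ex$, where $E$ is real and $\Delta$ is constant, real and symmetric with $\|\Delta\|\le2/\gamma$. It changes $A$ to $A_\Delta=A+2\Theta\overline{E^T\Delta E}$. The cost weight is a real matrix $R\ge0$. Set

$$Q=R+E^TE/\gamma^2,\qquad G=16E^TE .$$

After a Schur complement, the design condition in [6, Theorems 2 and 3] is that $X>0$ and

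$$A^TX+XA+X\Theta^T\overline G\Theta X+\overline Q+\rho(M-\overline{M}_P)^2<0,\tag{2}$$

where $\rho$ is the control weight. The resulting cost bound is $\mathrm{Tr}(X\Theta\overline\Omega\Theta^T)$. We study two quantities.

- The *guaranteed cost* $\lambda_k$ is the infimum of this bound over the solutions $(M,X)$ of (2) with $\rho=0$. Since (2) is strict, it is also the limit of the optimal bounds as $\rho\downarrow0$.
- The *worst-case cost* $J_k$ is the infimum of $\sup_\Delta\mathrm{Tr}(\overline RP_\Delta)$ over all $M$ for which every $A_\Delta$ is Hurwitz. Here $P_\Delta$ is the steady state of (1) with $A_\Delta$ in place of $A$.

An empty infimum is $+\infty$. The infima need not be attained, and approaching them may require large Hamiltonians.

## IV. Performance Analysis

A *frame* is a finite family of vectors $u_j\in\mathbb C^{2n}$ such that

$$\mathrm{Im}\sum_ju_ju_j^\dagger=\theta_n.\tag{3}$$

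Let $\Phi(\xi)=Q-2\xi D+\xi^2G$. A pair $(u,\xi)$ is *admissible* if $\xi>0$ and $\Phi(\xi)[u]<0$.

Suppose that $T$ is symplectic, that is, real with $T\Theta T^T=\Theta$. Write its first $2n$ rows as $[U_1\ \cdots\ U_{n+k}]$, with $U_j\in\mathbb R^{2n\times2}$. Put $e=(1,-i)^T$ and $u_j=U_je$. Since $\mathrm{Im}\,u_ju_j^\dagger=U_j\theta_1U_j^T$, these vectors form a frame.

Every frame of $n+k$ vectors arises in this way. Indeed, (3) says that the $2n$ rows form a symplectic basis of a subspace, and such a basis can be completed.

We shall also use the following map on real $2\times2$ matrices, where $\alpha,\beta>0$:

$$Y\mapsto\alpha\theta_1Y-\beta Y\theta_1.\tag{4}$$

Its eigenvalues are $\pm i\alpha\pm i\beta$, so it is invertible if $\alpha\ne\beta$. If $\alpha=\beta$, it maps the traceless symmetric matrices onto themselves.

**Lemma 1.** The cost $\lambda_k$ is the infimum of $\sum_j\xi_j\Omega[u_j]$ over all frames of at most $n+k$ vectors and all $\xi_j$ such that each $(u_j,\xi_j)$ is admissible.

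*Proof:* By Williamson's theorem, every $X>0$ has a symplectic $T$ with $T^TXT=X'=\mathrm{diag}(\xi_jI_2)$. Put $M'=T^TMT$, and define $\Gamma',G',Q'$ from $\overline\Gamma,\overline G,\overline Q$ in the same way. Congruence by $T$ turns the left side of (2), with $\rho=0$, into

$$2(X'\Theta M'-M'\Theta X')+2(X'\Theta\Gamma'+\Gamma'\Theta X')+X'\Theta^TG'\Theta X'+Q'.\tag{5}$$

The diagonal $2\times2$ blocks of the first term are traceless. Also, $D[u_j]=-2\,\mathrm{Tr}(\Gamma U_j\theta_1U_j^T)$. Hence the $j$th diagonal block of (5) has trace $\Phi(\xi_j)[u_j]$. The cost bound equals $\sum_j\xi_j\Omega[u_j]$. Thus every solution of (2) gives an admissible frame of the same cost.

Conversely, take an admissible frame. Replacing a vector $u$ by two copies of $u/\sqrt2$ as often as needed, we may assume that it has $n+k$ vectors. An arbitrarily small change makes the $\xi_j$ distinct. Complete the frame to $T$ and set $X=T^{-T}X'T^{-1}$.

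The $(j,l)$ block of the first term of (5) is $2(\xi_j\theta_1M'_{jl}-\xi_lM'_{jl}\theta_1)$. By (4), a symmetric $M'$ can be chosen to cancel all off-diagonal blocks of (5) and the traceless parts of its diagonal blocks. What remains is $\mathrm{diag}(\frac12\Phi(\xi_j)[u_j]I_2)<0$. $\Box$

**Lemma 2.** For all $E$ and $\gamma$, the cost $J_k$ equals the value of $\lambda_k$ for $E=0$. Equivalently,

$$J_k=\inf\sum_j\frac{\Omega[u_j]\,R[u_j]}{2D[u_j]},\tag{6}$$

where the infimum is over frames of at most $n+k$ vectors with all $D[u_j]>0$.

*Proof:* When $E=0$, admissibility means $R[u]<2\xi D[u]$. So the two statements are equivalent by Lemma 1.

If $A$ is Hurwitz, the solution of $A^TX+XA+\overline R+\epsilon I=0$ has cost bound $\mathrm{Tr}((\overline R+\epsilon I)P_0)$. Letting $\epsilon\downarrow0$ shows that $J_k$ is at least the stated value.

Conversely, suppose that $X>0$ and $A^TX+XA+\overline R<0$. Use symplectic coordinates in which $X=\mathrm{diag}(\xi_jI_2)$. Let $W=\mathrm{diag}(j\theta_1)_{j=1}^{n+k}$, and change the controller Hamiltonian so that $A$ becomes $A+\beta W$.

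The perturbation adds a matrix $C_\Delta$ whose diagonal blocks are traceless. By (4),

$$C_\Delta=C_0+WY-YW,$$

where $C_0$ is block diagonal with blocks proportional to $\theta_1$, and $C_0,Y$ are bounded uniformly in $\Delta$. With $V=I+Y/\beta$, the perturbed drift matrix satisfies

$$VA_\Delta V^{-1}=A+\beta W+C_0+O(1/\beta).$$

Both $W$ and $C_0$ are skew-symmetric and commute with $X$. Therefore $X_\Delta=V^TXV$ satisfies

$$A_\Delta^TX_\Delta+X_\Delta A_\Delta+\overline R=A^TX+XA+\overline R+O(1/\beta)<0$$

for large $\beta$, uniformly in $\Delta$. Every $A_\Delta$ is then Hurwitz, with cost at most $\mathrm{Tr}(X\Theta\overline\Omega\Theta^T)+O(1/\beta)$. $\Box$

## V. Dynamic Coherent Controller

### A. Controller Design

By Lemmas 1 and 2, both costs are nonincreasing in $k$. Denote their limits by $\lambda_\infty$ and $J_\infty$.

**Theorem 1.** Suppose that $F$ is invertible, $L$ is prescribed and $\rho=0$. Then $\lambda_k=\lambda_\infty$ and $J_k=J_\infty$ for all $k\ge2n(n-1)$.

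*Proof:* Given any admissible frame, consider the linear program

$$\min\sum_jt_j\xi_j\Omega[u_j]\quad\text{subject to}\quad t_j\ge0,\quad\sum_jt_j\,\mathrm{Im}\,u_ju_j^\dagger=\theta_n .$$

It is feasible at $t_j=1$ and bounded below. The matrix constraint is skew-symmetric, so it consists of $n(2n-1)$ scalar equations. Hence some optimal solution has at most $n(2n-1)$ nonzero entries.

The corresponding vectors $\sqrt{t_j}u_j$ form an admissible frame of no greater cost. Since $n(2n-1)=n+2n(n-1)$, Lemmas 1 and 2 complete the proof. $\Box$

**Remark 1.** Under these assumptions, lossless modes never improve on static control of a one-mode plant. The example of [6] has one plant mode and one damped controller mode, so four lossless modes exhaust what can be gained there.

### B. Numerical Procedure

Once $k\ge2n(n-1)$, the number of frame vectors no longer matters, and the design becomes convex. We need a standard rank-one decomposition; cf. [13].

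**Lemma 3.** If $Z\ge0$ and $Y$ are Hermitian matrices of size $2n$, then $Z=\sum_{j=1}^{2n}u_ju_j^\dagger$ for vectors with $Y[u_j]=\mathrm{Tr}(YZ)/2n$.

*Proof:* Diagonalize $Z^{1/2}YZ^{1/2}$ and then apply the discrete Fourier matrix. This gives a unitary $V$ for which $V^\dagger Z^{1/2}YZ^{1/2}V$ has constant diagonal. Take the columns of $Z^{1/2}V$. $\Box$

Let $\mathcal I$ be the open set of $\xi>0$ for which $\Phi(\xi)$ has a negative eigenvalue. For a finite set $\mathcal S\subset\mathcal I$, let $\sigma(\mathcal S)$ be the infimum of $\sum_{\xi\in\mathcal S}\xi\,\mathrm{Tr}(\Omega Z_\xi)$ subject to

$$Z_\xi\ge0,\qquad \mathrm{Tr}(\Phi(\xi)Z_\xi)<0,\qquad \mathrm{Im}\sum_{\xi\in\mathcal S}Z_\xi=\theta_n.\tag{7}$$

This is a semidefinite program with no rank constraint.

**Theorem 2.** Under the assumptions of Theorem 1, suppose that $\lambda_\infty<\infty$.

(i) Every solution of (7) yields a controller with $2n(n-1)$ lossless modes whose cost bound exceeds the objective value by at most any prescribed tolerance. If the finite sets $\mathcal S_m$ increase to a dense subset of $\mathcal I$, then $\sigma(\mathcal S_m)\to\lambda_\infty$.

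(ii) The cost $\lambda_\infty$ is the maximum of $\mathrm{Tr}(i\theta_n\Lambda)$ over imaginary Hermitian $\Lambda$ such that $\Lambda[u]\le\xi\Omega[u]$ for every admissible pair.

Taking $E=0$ gives the same formulas for $J_\infty$ when it is finite.

*Proof:* Every real skew-symmetric matrix near $\theta_n$ equals $C\theta_nC^T$ for a real $C$ near $I$. Multiplying the vectors of a given finite admissible family by such a $C$, or by its inverse, preserves admissibility.

(i) Apply Lemma 3 to each $Z_\xi$ with $Y=\Phi(\xi)$. This gives an admissible frame of the same cost. Reduce it as in Theorem 1, and construct $M$ as in Lemma 1. In particular, $\sigma(\mathcal S)\ge\lambda_\infty$.

Conversely, take a nearly optimal admissible frame. For large $m$, its numbers $\xi_j$ can be moved slightly into $\mathcal S_m$. Add an arbitrarily small admissible vector at each point of $\mathcal S_m$, and restore (3) by a matrix near $I$. Grouping the terms $u_ju_j^\dagger$ by their value of $\xi$ solves (7) at nearly the same cost.

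(ii) Summing the constraint on $\Lambda$ over an admissible frame gives $\mathrm{Tr}(i\theta_n\Lambda)\le\lambda_\infty$.

For real skew-symmetric $\omega$, let $f(\omega)$ be the infimal cost of finite admissible families with $\mathrm{Im}\sum_ju_ju_j^\dagger=\omega$. This function is nonnegative, positively homogeneous and subadditive, and it is finite near $\theta_n$. It therefore has a linear minorant that agrees with it at $\theta_n$. Write the minorant as $\mathrm{Tr}(i\omega\Lambda)$. Evaluating it at $\omega=\mathrm{Im}\,uu^\dagger$ gives the constraint. $\Box$

### C. Time-Varying Controllers

The dual matrix $\Lambda$ also limits controllers whose Hamiltonian is modulated.

**Theorem 3.** Let $k$ be arbitrary and let $L$ be prescribed. Suppose that $M(t)$ is piecewise continuous and that the nominal system $\dot x=A(t)x$ is uniformly exponentially stable. Then every solution of (1) satisfies

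$$\liminf_{t\to\infty}\frac1t\int_0^t\mathrm{Tr}(\overline RP(s))\,ds\ge J_\infty .$$

*Proof:* By Liouville's formula, the constant $\mathrm{Tr}\,A(t)=-\mathrm{Tr}(i\theta_nD)$ is negative. Lemma 3, with $Z=I+i\theta_n$ and $Y=D$, gives a frame with all $D[u_j]>0$. Hence $J_\infty<\infty$. By Theorem 2(ii), there is a $\Lambda$ with $\mathrm{Tr}(i\theta_n\Lambda)=J_\infty$ and

$$\Lambda[u]\le\frac{\Omega[u]R[u]}{2D[u]}\quad\text{whenever }D[u]>0.\tag{8}$$

Let $\nu_0=\inf\{\Omega[u]/(2D[u]):D[u]>0\}$. Then $\nu_0\ge1$ and $\Omega-2\nu_0D\ge0$. By stability, the limit inferior does not depend on $P(0)$, so we take $P(0)=\nu_0I$.

The matrix $P-i\nu_0\Theta$ satisfies (1) with $\Omega$ replaced by $\Omega-2\nu_0D$. It therefore remains positive semidefinite. Since $P$ is bounded, we can write

$$P=T\,\mathrm{diag}(\nu_jI_2)\,T^T,\qquad\nu_0\le\nu_j(t)\le\nu_*,$$

with $T(t)$ symplectic and measurable and $\nu_*$ constant. The frame of $T(t)$ satisfies $\mathrm{Tr}(\overline RP)=\sum_j\nu_jR[u_j]$ and $\sum_j|u_j|^2\le\mathrm{Tr}\,P$.

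By (1), the $j$th diagonal block of $T^{-1}\dot PT^{-T}$ has trace $(\Omega-2\nu_jD)[u_j]$. As in [9], we differentiate $\mathrm{Tr}(i\Theta P)^{2m}=2\sum_j\nu_j^{2m}$. This gives

$$\int_0^t\sum_j\phi(\nu_j)(\Omega-2\nu_jD)[u_j]\,ds=2\sum_j\int_{\nu_0}^{\nu_j(t)}\phi(\nu)\,d\nu\tag{9}$$

for $\phi(\nu)=\nu^{2m-1}$. By uniform approximation, (9) holds for every continuous $\phi$ on $[\nu_0,\nu_*]$.

Fix $\eta>1$. We claim that there is a constant $C$ such that

$$\mathrm{Tr}((\Lambda-\eta\nu R)Z)\le C\,|\mathrm{Tr}((\Omega-2\nu D)Z)|\tag{10}$$

for all $Z\ge0$ and $\nu\in[\nu_0,\nu_*]$.

Choose $v$ with $(\Omega-2\eta\nu_0D)[v]=-1$, so that $D[v]>0$. Let $\delta>|\mathrm{Tr}((\Omega-2\nu D)Z)|$ and put $Z'=Z+\eta\delta vv^\dagger$. Since $\Omega-2\eta\nu D\le\eta(\Omega-2\nu D)$, we have $\mathrm{Tr}((\Omega-2\eta\nu D)Z')<0$. Lemma 3 splits $Z'$ into vectors with $\Omega[u]<2\eta\nu D[u]$. By (8), each has $\Lambda[u]\le\eta\nu R[u]$. Summing and letting $\delta$ decrease proves (10), with $C=\eta\max_\nu|(\Lambda-\eta\nu R)[v]|$.

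Now take a finite continuous partition of unity $\phi_l$ on $[\nu_0,\nu_*]$, with $\phi_l$ supported within $\epsilon$ of a point $c_l$ of this interval. Define

$$Z_l=\frac1t\int_0^t\sum_j\phi_l(\nu_j)u_ju_j^\dagger\,ds .$$

Then $\mathrm{Im}\sum_lZ_l=\theta_n$. By (9), $\sum_l|\mathrm{Tr}((\Omega-2c_lD)Z_l)|=O(\epsilon+1/t)$. Summing (10) over $l$ gives

$$J_\infty=\sum_l\mathrm{Tr}(\Lambda Z_l)\le\frac\eta t\int_0^t\mathrm{Tr}(\overline RP)\,ds+O(\epsilon+1/t).$$

Let $t\to\infty$, then $\epsilon\downarrow0$, and finally $\eta\downarrow1$. $\Box$

## VI. Necessary Controller Order

In this section, all $n$ modes belong to the plant, so the controller is lossless. We first find quadratic conditions that force a decomposition of the identity to have about $n^2/8$ terms. We then build plants that impose these conditions on frames.

### A. A Rigid Decomposition

Let $n\ge5$, let $d$ be an integer nearest to $(n+2)/4$, and put $r=n+2-2d\ge2$. Then

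$$dr=\lfloor(n+2)^2/8\rfloor=n+k_n,\qquad k_n=\lfloor(n-2)^2/8\rfloor .$$

Let $w$ be the Chebyshev polynomial of degree $d$, and fix $0<w_1<\dots<w_r<1$. Each equation $w(\tau)=w_l$ has $d$ distinct roots in $(-1,1)$. For each of these $dr$ roots, define

$$g_\tau=\big((1,\tau,\dots,\tau^{2d}),\,e_l\big)\in\mathbb C^{2d+1}\oplus\mathbb C^r,\qquad w(\tau)=w_l,$$

where $e_l$ is a standard basis vector. Let $\mathcal U$ be their span.

For $a=(z,y)\in\mathcal U$, write $z'=(z_0,\dots,z_{2d-1})$ and $z''=(z_1,\dots,z_{2d})$. For a polynomial $f=\sum_if_i\tau^i$ of degree at most $2d$, put $\langle f,z\rangle=\sum_if_iz_i$. On $\mathcal U$, we have

$$\langle w^m,z\rangle=\sum_lw_l^my_l,\qquad m=0,1,2.\tag{11}$$

These relations span all linear relations on $\mathcal U$. Indeed, a relation corresponds to a polynomial $f$ that is constant on each set $w^{-1}(w_l)$. Write $f=h_0+h_1w+h_2w^2$, where $h_0,h_1$ have degree less than $d$ and $h_2$ is constant. Each $h_0+w_lh_1$ must then be a constant polynomial. Since $r\ge2$, both $h_0$ and $h_1$ are constant.

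Thus $\dim\mathcal U=2d+r-2=n$. We identify $\mathcal U$ with $\mathbb C^n$ by coordinates in which

$$\sum_\tau g_\tau g_\tau^\dagger=I.$$

The norm $|a|$ refers to these coordinates, while $|z'|$ and $|z''|$ keep their original meaning.

Define the Hermitian forms

$$\mathsf B[y]=\sum_{l,m}\frac{2w_lw_m}{w_l^2+w_m^2}\,y_l^\#y_m,\qquad \mathsf S[a]=\mathsf B[y]-|z_0|^2 .$$

The form $\mathsf B$ is positive definite, because $\mathsf B[y]=2\int_0^\infty|\sum_lw_ly_le^{-w_l^2s}|^2ds$. By (11), $z_{2d}$ is determined by $z'$ and $y$. Hence $|z'|^2+\mathsf B[y]$ is positive definite on $\mathcal U$. Also, $\mathsf S[g_\tau]=0$ for every $\tau$, so $\mathrm{Tr}\,\mathsf S=0$.

**Lemma 4.** Suppose that $\sum_ja_ja_j^\dagger=I$. Suppose also that each $a_j=(z,y)$ satisfies $\mathsf S[a_j]=0$ and $z''=\tau_jz'$ for some real $\tau_j$. Then the sum has at least $dr$ terms.

*Proof:* Let $\mathsf W=\mathrm{diag}(w_l^2)$. Expanding the definition of $\mathsf B$ gives, for real $\alpha$,

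$$\mathsf B[(\mathsf W-\alpha I)y]=\mathsf B[\mathsf Wy]-2\alpha\Big|\sum_lw_ly_l\Big|^2+\alpha^2\mathsf B[y].$$

For $a_j$, we have $z=z_0(1,\tau_j,\dots,\tau_j^{2d})$ and $\mathsf B[y]=|z_0|^2$. Take $\alpha=w(\tau_j)^2$. By (11), the last two terms add up to $-\alpha^2|z_0|^2$. Therefore

$$\mathsf B[(\mathsf W-\alpha I)y]=\mathsf B[\mathsf Wy]-|\langle w^2,z\rangle|^2=:\mathsf C[a_j].$$

The Hermitian form $\mathsf C$ does not depend on $j$, and it vanishes at every $g_\tau$. Hence $\sum_j\mathsf C[a_j]=\mathrm{Tr}\,\mathsf C=0$. Each term is nonnegative, so $(\mathsf W-\alpha I)y=0$ for every $j$.

If $a_j\ne0$, then $z_0\ne0$ and $y\ne0$. Thus $y$ is a multiple of one $e_l$. The cases $m=0,1$ of (11) give $y_l=z_0$ and $w(\tau_j)=w_l$. So every nonzero $a_j$ is a multiple of some $g_\tau$.

Finally, the matrices $g_\tau g_\tau^\dagger$ are linearly independent. In the original coordinates, column $l$ of their $(z,y)$ blocks involves only the $d$ roots of $w=w_l$, and the corresponding Vandermonde vectors are independent. Since $I=\sum_\tau g_\tau g_\tau^\dagger$, every $g_\tau$ must occur. $\Box$

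### B. Construction of the Plants

Write $u\in\mathbb C^{2n}$ as $u=a\otimes e+b^\#\otimes e^\#$, with $a,b\in\mathbb C^n$. Since $ee^\dagger=I+i\theta_1$, the frame condition (3) becomes

$$\sum_j(a_ja_j^\dagger-b_jb_j^\dagger)=I,\qquad\sum_j(a_jb_j^T-b_ja_j^T)=0.\tag{12}$$

For a Hermitian $n\times n$ matrix $\mathsf Y$, define $\mathsf Y^\pm[u]=\mathsf Y[a]\pm\mathsf Y[b]$. Conjugating $u$ exchanges $a$ and $b$. Hence $\mathsf Y^+$ is real symmetric and $\mathsf Y^-$ is imaginary Hermitian.

**Theorem 4.** Let $n\ge5$ and $k_n=\lfloor(n-2)^2/8\rfloor$. Consider lossless controllers with $F$ invertible.

(i) There is an $n$-mode plant with $R>0$ such that, for all $E$ and $\gamma$, we have $J_k>J_{k_n}=J_\infty$ whenever $k<k_n$.

(ii) There is an uncertain $n$-mode plant with $R>0$ for which (2) has no solution with $k<k_n$ and any $\rho\ge0$. For $k=k_n$, it has a solution for all sufficiently small $\rho\geq0$.

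*Proof of (i):* Define the forms

$$\mathsf P[a]=|z'|^2,\qquad\mathsf T[a]=\mathrm{Re}\,z'^\dagger z'',\qquad\mathsf H[a]=|z''|^2,$$

$$\mathsf Y=c(4\mathsf P+\mathsf S),\qquad\mathsf L=8c^2(2\mathsf P+\mathsf S)-\mathsf H .$$

The form $2\mathsf P+\mathsf S$ dominates $|z'|^2+\mathsf B[y]$, so it is positive definite. Choose $c$ so large that $\mathsf Y\pm\mathsf T>\mathsf P$ and $\mathsf L>0$. Set

$$\Omega=(\mathsf Y+\mathsf T)^+,\qquad R=(\mathsf Y-\mathsf T)^+,\qquad2D=\mathsf P^- .$$

Then $R>0$ and $\Omega+2D>0$, so these data define a plant, with any $M_P$.

If $D[u]>0$, then $\mathsf P[a]>0$ and

$$\frac{\Omega[u]R[u]}{2D[u]}\ge\frac{\mathsf Y[a]^2-\mathsf T[a]^2}{\mathsf P[a]}=\mathsf L[a]+\psi(a),$$

where

$$\psi(a)=c^2\frac{\mathsf S[a]^2}{\mathsf P[a]}+\min_{\tau\in\mathbb R}|z''-\tau z'|^2\ge0 .$$

Equality holds when $b=0$. By (12), the cost (6) of any frame is at least

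$$\mathrm{Tr}\,\mathsf L+\sum_j\big(\mathsf L[b_j]+\psi(a_j)\big).\tag{13}$$

The $dr$ vectors with $(a,b)=(g_\tau,0)$ form a frame of cost $\mathrm{Tr}\,\mathsf L$. Hence $J_{k_n}=J_\infty=\mathrm{Tr}\,\mathsf L$.

Suppose that a sequence of frames with $dr-1$ vectors has cost tending to $\mathrm{Tr}\,\mathsf L$. By (13), $b_j\to0$ and $\psi(a_j)\to0$. By (12), the $a_j$ are bounded. Along a subsequence, they converge to vectors with $\sum_ja_ja_j^\dagger=I$ and $\mathsf S[a_j]=0$.

If a limit vector has $z'\ne0$, continuity of $\psi$ gives $z''=\tau z'$ for some real $\tau$. If it has $z'=0$, then $\mathsf B[y]=0$, so the vector is zero. The limit therefore contradicts Lemma 4.

*Proof of (ii):* There are $c>1$ and $\epsilon_0>0$ such that

$$|sz''-cz'|^2+\mu\,\mathsf S[a]\ge3\epsilon_0|a|^2\qquad(-1\le s\le1,\ 1\le\mu\le2).\tag{14}$$

To check this, normalize $|z'|^2+\mathsf B[y]=1$, and note that $\mu\mathsf S[a]\ge\mathsf B[y]-2|z'|^2\geq-2$. If $|z'|\le1/2$, then $\mu\mathsf S[a]\ge1/4$. Otherwise, the first term of (14) is at least $4$ for large $c$, because $z''$ is bounded.

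For $0<\epsilon\le\epsilon_0$, put $\mathsf S_\epsilon=\mathsf S-\epsilon I$. Define $\mathsf Q,\mathsf D,\mathsf G$ by the polynomial identity

$$(\mathsf Q-2\xi\mathsf D+\xi^2\mathsf G)[a]=|(1+\xi)z''+c(1-\xi)z'|^2+(1+\xi)^2\mathsf S_\epsilon[a].\tag{15}$$

By (14) with $s=\pm1$, both $\mathsf Q$ and $\mathsf G$ are positive definite. Choose $E$ with $16E^TE=\mathsf G^+$. Then choose $\gamma$ so large that $R=\mathsf Q^+-E^TE/\gamma^2>0$. Finally, set $D=\mathsf D^-$ and $\Omega=2\|D\|I$.

For this plant, $\Phi(\xi)[u]$ is the sum of the values of (15) at $(a,\xi)$ and at $(b,-\xi)$. Put $s=(\xi-1)/(\xi+1)\in(-1,1)$, and apply (14) to $b$ with $\mu=1+s^2$. With $z$ referring to $a$, this gives

$$\frac{\Phi(\xi)[u]}{(1+\xi)^2}\ge|z''-csz'|^2+\epsilon_0|b|^2+\mathsf S_\epsilon[a]-\mathsf S_\epsilon[b].\tag{16}$$

Equality holds when $b=0$. Thus each $(g_\tau,0)$ is admissible for the $\xi$ with $cs=\tau$. By Lemma 1, (2) is solvable with $k=k_n$ and $\rho=0$, and hence for all small $\rho$.

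Summing (16) over any admissible frame and using (12), we obtain

$$\sum_j\big(|z''(a_j)-cs_jz'(a_j)|^2+\epsilon_0|b_j|^2\big)<-\mathrm{Tr}\,\mathsf S_\epsilon=n\epsilon .$$

Suppose that admissible frames of $dr-1$ vectors exist along a sequence $\epsilon\downarrow0$. Then $b_j\to0$, and along a subsequence the $a_j$ and $s_j$ converge. The limits satisfy $\sum_ja_ja_j^\dagger=I$ and $z''(a_j)=cs_jz'(a_j)$.

By (16), they also satisfy $\mathsf S[a_j]\le0$. These values sum to $\mathrm{Tr}\,\mathsf S=0$, so they all vanish. This contradicts Lemma 4. For small $\epsilon$, therefore, (2) has no solution with $k<k_n$ and $\rho=0$, and hence none with $\rho>0$. $\Box$

**Remark 2.** We have $k_n>n$ for all $n\ge13$. Part (ii) concerns the inequality as stated in [6], without the scaling parameter used in [7]. Part (i) does not depend on any choice of certificate, but we do not estimate the size of its gap.

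## VII. Illustrative Example

The gain from a single lossless mode can be large. In the notation of Section VI-B, take $h\ge1$ and the three-mode plant

$$R=\mathrm{diag}(1+h,1,1)^+,\quad\Omega=\mathrm{diag}(1,1+h,1)^+,\quad2D=\mathrm{diag}(0,0,1)^- .$$

The first mode is expensive, the second is noisy, and only the third is damped. For every $M_P$, $E$ and $\gamma$, we claim that

$$J_1\le6h+9,\qquad J_0\ge h^{4/3}-h.\tag{17}$$

For the dynamic controller, take the four vectors with $b=0$ and

$$a=(1/\sqrt2,\,0,\,\pm1/2),\qquad a=(0,\,1/\sqrt2,\,\pm1/2).$$

They satisfy (12), and each contributes $3h/2+9/4$ to (6). The damping is shared between the first two modes without mixing them.

A static controller corresponds to a frame of three vectors. Put

$$\sigma_{lj}=|(a_j)_l|^2-|(b_j)_l|^2,\qquad p_{lj}=|(a_j)_l|^2+|(b_j)_l|^2 .$$

The rows of $\sigma$ sum to one by (12). Its columns also sum to one, because $[U_1\ U_2\ U_3]$ is square and symplectic, and so is its transpose. Moreover, $\sigma_{3j}=2D[u_j]>0$. The cost is therefore at least

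$$\sum_j\frac{(1+hp_{1j})(1+hp_{2j})}{\sigma_{3j}} .$$

Let $\mu=\sum_j\min(p_{1j},p_{2j})$. By the Cauchy–Schwarz inequality, this sum is at least $h^2\mu^2$. That proves the claim if $\mu\ge h^{-1/3}$.

Otherwise $\mu<1$, so the three minima cannot all lie in one row. By symmetry, we may assume that $\mu=p_{21}+p_{12}+p_{13}$. Then $p_{11}\ge1-\mu$ and

$$\sigma_{31}=\sigma_{12}+\sigma_{13}-\sigma_{21}\le\mu .$$

The first term of the sum is thus at least $h(1-\mu)/\mu\ge h^{4/3}-h$. This proves (17), and $J_0/J_1\to\infty$ as $h\to\infty$.

## VIII. Conclusions

With full Hamiltonian access, prescribed field couplings and a vanishing control weight, the worst-case number of lossless modes needed by a directly coupled controller has order $n^2$. For $n\ge5$, it lies between $\lfloor(n-2)^2/8\rfloor$ and $2n(n-1)$. At the upper bound, the design is convex, and exponentially stabilizing modulation cannot improve the worst-case cost. The sharp constant remains open, as does the existence of an upper bound for singular $F$ or for a fixed positive control weight.
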